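# INTEGER PROGRAMS WITH TWO VARIABLES: A POLYNOMIAL ALGORITHM BY ROUNDING

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

| Section | |
|---|---|
| I | Introduction |
| II | The Euclidean Algorithm Applied to a Single Row |
| III | Rounding the Solution of the Linear Program |
| IV | The Algorithm for Two Variables and Any Number of Inequalities |
| V | The Completely Labeled Primitive Set |
| | Bibliography |

## I. Introduction

When activities are indivisible it is tempting to solve the problem as if they were divisible and then round the activity levels. This can fail even with two activities, since a thin constraint set may contain no lattice point anywhere near the continuous optimum. We shall see that in the plane the idea needs only a small repair. One rounds an integral *combination* of the two levels, allowing an error less than 2, and optimizes over the remaining degree of freedom. The combinations to be tried come from applying the Euclidean algorithm to each row of the matrix separately.

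The problem to be studied is

**1.1** $\qquad \max\ a_0h \quad\text{subject to}\quad a_ih\ge b_i\ \ (i=1,\dots,m),\qquad h\in \mathbb Z^2.$

Here $a_0,\dots,a_m$ are the rows of an integral matrix $A$ with two columns, the $b_i$ are integers, and $m\ge1$ is part of the data. We let $N\ge 2$ be a bound on the absolute values of the entries of $A$. By *the linear program* we mean 1.1 with $h$ real.

The main theorem of [Scarf, 1979], his Theorem 12.1, is that 1.1 can be solved in time polynomial in the binary length of the data, by accelerating an algorithm which follows a path of primitive sets. Sections II–IV prove polynomial solvability, with no assumption of rank, boundedness or non-degeneracy. Section V deduces, under Scarf's assumptions, that the primitive set at the end of his path can be computed in polynomial time. Where he skips portions of the path, we may therefore skip all of it. The intermediate primitive sets are not described, and none of his results is used.

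Scarf's proof involves a reduction to three inequalities, a classification of the primitive sets of $3\times2$ and $4\times2$ matrices, Sperner's Lemma and index theory. It was preceded by the algorithms of [Hirschberg and Wong, 1976], for the knapsack case, and [Kannan, 1980]. Several other routes have been found since:

- One may branch along a direction in which the constraint set is flat [Lenstra, 1983].
- One may use cutting planes [Basu et al., 2020].
- One may enclose the problem in a box, cut the polygon into trapezoids, count their lattice points by a Euclidean recursion (see [Yanagisawa, 2005]), and bisect on the objective value. This is the shortest route I know.

The present proof needs no flatness theorem, bounding box, dissection or bisection, and its only recursion is the ordinary Euclidean algorithm on two integers. The gain is in simplicity; the algorithms of [Feit, 1984] and [Eisenbrand and Laue, 2005] are faster.

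The closest earlier work is [Eisenbrand and Rote, 2001], which also ends by searching a few lattice lines whose directions come from continued fractions. There the lines are located by partitioning the polygon and sliding the objective function until a lattice width reaches the flatness constant. Short lists of directions which depend on the matrix alone are also familiar in parametric integer programming; see [Eisenbrand and Shmonin, 2008].

Both of our ingredients are old. The bases of Section II are those of the Stern–Brocot tree, and grouping them by divisions is the idea behind Scarf's "links." Rounding down the coefficients of a sign-compatible sum is the proximity argument of [Cook et al., 1986], and such sums go back to [Graver, 1975]. What I have not found elsewhere is the way the two are joined in Section III.

## II. The Euclidean Algorithm Applied to a Single Row

We write $\det(u,v)=u_1v_2-u_2v_1$.

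**2.1 [Definition].** The four pairs $\{(\pm1,0),(0,\pm1)\}$ are the *initial bases*. The *successors* of a pair $\{u,v\}$ are $\{u+v,v\}$ and $\{u,u+v\}$. By a *basis* we mean a pair reached from an initial basis by passing to a successor zero or more times. A row $a$ *splits* the basis $\{u,v\}$ if one of $au$, $av$ is positive and the other negative.

Every basis has determinant $\pm1$ and lies in a single closed quadrant. Let us find the bases split by a given row $a=(p,q)$ of $A$.

If $a$ does not split a basis, it splits neither successor. Suppose that it does split $\{u,v\}$, with $|au|\ge|av|$. Then $a(u+v)$ is zero or has the sign of $au$, and its absolute value is $|au|-|av|$. Hence $\{u,u+v\}$ is not split, and $\{u+v,v\}$ is split exactly when $|au|>|av|$.

The bases split by $a$ therefore form chains which start at initial bases and never branch. There are no chains if $pq=0$. Otherwise there are two, each the negative of the other, and it is enough to follow one of them.

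Along a chain the smaller of $|au|$, $|av|$ is repeatedly subtracted from the larger, so the steps may be grouped into divisions. If

$$|au|=t\,|av|+r,\qquad t\ge1,\quad 0\le r<|av|,$$

the chain passes through

$$\{u,v\},\ \{u+v,v\},\ \dots,\ \{u+(t-1)v,\,v\},$$

all of which contain $v$. We record the vector $v$, together with whichever of $\pm u$ makes $\det(v,\pm u)=1$. If $r=0$ the chain ends. Otherwise it continues from $\{u+tv,v\}$ with the roles of the two vectors exchanged.

Since $|au|>2r$, each division more than halves the product $|au|\,|av|$, which is initially at most $N^2$. There are thus at most $1+2\log_2N$ divisions. The vectors remain small as well. For a split basis, Cramer's rule and the signs involved give

$$|p|=|au|\,|v_2|+|av|\,|u_2|,\qquad |q|=|au|\,|v_1|+|av|\,|u_1|,$$

so no coordinate of $u$ or $v$ exceeds $N$ in absolute value.

Let $E$ consist of $(1,0)$ and the vectors recorded for the rows $a_0,\dots,a_m$. We have established the following.

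**2.2 [Lemma].** *Only finitely many bases are split by rows of $A$. Each of these, and each initial basis, contains $e$ or $-e$ for some $e\in E$. The list $E$ has $O(m\log N)$ members. It is computed in $O(m\log N)$ arithmetic operations, along with an integral $f$ satisfying $\det(e,f)=1$ for each $e\in E$. The coordinates of all these vectors are at most $N$ in absolute value.*

## III. Rounding the Solution of the Linear Program

The list $E$ was prepared one row at a time and without reference to $b$. Nevertheless it locates a solution of the whole problem.

**3.1 [Theorem].** *Let $\xi$ be an optimal solution of the linear program, and $z$ a feasible lattice point. Then there is a feasible lattice point $z'$, with $a_0z'\ge a_0z$, such that*

$$|\det(e,\xi-z')|<2\quad\text{for some } e\in E.$$

To prove this, take an initial basis $\{u,v\}$ whose quadrant contains $\xi-z$, so that

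$$\xi-z=\alpha u+\beta v,\qquad \alpha,\beta\ge0.$$

Because

$$\alpha u+\beta v=(\alpha-\beta)u+\beta(u+v)=\alpha(u+v)+(\beta-\alpha)v,$$

we can always pass to a successor in which both coefficients are again non-negative. Let us do so for as long as some row of $A$ splits the current basis. No basis recurs, since its vectors grow, and so by Lemma 2.2 the process stops. From now on $u,v,\alpha,\beta$ refer to the final basis. Define

$$z'=z+\lfloor\alpha\rfloor u+\lfloor\beta\rfloor v.$$

For each $i$, the numbers $a_iu$ and $a_iv$ are both $\ge0$ or both $\le 0$. It follows that $a_iz'$ lies between $a_iz$ and $a_i\xi$. For $i\ge1$ this shows that $z'$ is feasible. For $i=0$ it shows that $a_0z'\ge a_0z$.

Now let $\{u',v'\}$ be the basis preceding $\{u,v\}$, or $\{u,v\}$ itself if no step was taken. It is either split or initial, so it contains $\pm e$ for some $e\in E$. One of $\det(e,u')$, $\det(e,v')$ is then $0$ and the other is $\pm1$. Since $u$ and $v$ are among $u'$, $v'$, $u'+v'$, we have $|\det(e,u)|\le1$ and $|\det(e,v)|\le1$. Therefore

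$$|\det(e,\xi-z')|\le(\alpha-\lfloor\alpha\rfloor)+(\beta-\lfloor\beta\rfloor)<2,$$

and Theorem 3.1 is proved.

The sequence of bases in this argument depends on the unknown point $z$ and may be exponentially long. This does no harm, since the algorithm never constructs it.

## IV. The Algorithm for Two Variables and Any Number of Inequalities

The linear program itself is easily solved in polynomial time. For instance, we may adjoin a variable $y\le a_0h$, eliminate $h_1$ and $h_2$ by Fourier's method, maximize $y$ subject to the resulting $O(m^4)$ inequalities, and substitute back. Let us suppose first that an optimum exists.

**4.1 [Algorithm].**

1. Find an optimal solution $\xi$ of the linear program, and form the list $E$.
2. For each $e\in E$, and each of the at most four integers $k$ with $|k-\det(e,\xi)|<2$, find a best feasible lattice point on the line $\det(e,h)=k$, if there is one.
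3. Return the best point found. If none was found, declare 1.1 infeasible.

By Theorem 3.1, every feasible lattice point is matched or bettered by a feasible lattice point on one of these lines. The answer is therefore correct.

The problems in step 2 have a single variable. The lattice points on the line are $h=kf+te$, with $t$ an integer, and the constraints become

$$t\,(a_ie)\ge b_i-k\,(a_if),\qquad i=1,\dots,m.$$

At most $m$ divisions determine the interval of feasible integers $t$. If it is not empty, we take its upper end when $a_0e>0$ and its lower end when $a_0e<0$. The required end is finite because the linear program has an optimum. When $a_0e=0$ we take the member nearest to zero.

Step 2 thus uses $O(m^2\log N)$ arithmetic operations. Each number occurring in it is obtained from $\xi$, $e$, $f$ and the data by a bounded number of operations, and so has polynomial length.

Two cases remain. If the linear program is infeasible, so is 1.1. If it is unbounded, there is a rational, and hence an integral, vector $g$ with $a_0g>0$ and $a_ig\ge0$ for $i\ge1$. Then 1.1 is either unbounded or infeasible, and we learn which by running 4.1 with $a_0$ replaced by zero. We have arrived at the main result.

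**4.2 [Theorem].** *For arbitrary integral data and any number $m$ of inequalities, one can find an optimal solution of 1.1, or determine that it is infeasible or unbounded, in time polynomial in the binary length of the data. Apart from at most two linear programs in two variables, $O(m^2\log N)$ arithmetic operations suffice.*

As a numerical illustration, let us maximize $-h_1$ subject to

$$-8h_1+13h_2\ge2,\qquad 7h_1-11h_2\ge1.$$

Here $\xi=(35/3,\,22/3)$, and $E$ consists of $(1,0)$, $(1,1)$, $(2,1)$, $(3,2)$ and $(5,3)$. For $e=(3,2)$ we may take $f=(1,1)$. Since $\det(e,\xi)=-4/3$, the values $k=-3,-2,-1,0$ are tried. With $k=-2$ the constraints read $6\le t\le7$, and $t=6$ yields the optimal solution $(16,10)$.

## V. The Completely Labeled Primitive Set

Scarf's algorithm produces more than an optimal solution: it ends at a completely labeled primitive set. We now deduce from Theorem 4.2 that this set can be reached directly.

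We adopt his assumptions that $A$ has rank 2 and that only finitely many vectors $Ah$, with $h$ integral, lie above any given vector. For a positive integer $M$, the polygon defined by $a_ih\ge-M$ for $i=0,\dots,m$ is then bounded, since otherwise it would contain an integral ray from the origin. By Cramer's rule, applied to its vertices, its points have coordinates at most $2NM$ in absolute value. As in Section V of his paper, we work with the finite set $X$ of vectors $x=Ah$ coming from the lattice points of this polygon. If 1.1 has an optimal solution, Theorem 4.2 supplies an $M$ of polynomial length for which the polygon contains one.

The definitions we need are Scarf's. Write $x\succ_i y$ if $(x_i,x_0,\dots,x_m)$ is lexicographically greater than $(y_i,y_0,\dots,y_m)$. Adjoin *slack vectors* $s^0,\dots,s^m$, where $s^i$ has $i$th coordinate $-\infty$ and all other coordinates $+\infty$. A set of $m+1$ vectors, slack or in $X$, is *primitive* if no $x\in X$ exceeds its $\succ_i$-least member in the order $\succ_i$ for every $i$. The *label* of $x$ is the largest $i\ge1$ with $x_i<b_i$, or $0$ if there is none. A primitive set is *completely labeled* if it bears all $m+1$ labels.

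The following construction is the successive relaxation of inequalities used by [Bell, 1977]. Scarf notes its connection with the completely labeled set.

**5.1 [Definition].** For $k=0,1,\dots,m$ in turn, let

$$F_k=\{x\in X:\ x\succ_j x^j\ \text{ for } j<k,\quad x_j\ge b_j\ \text{ for } j>k\},$$

and let $x^k$ be the $\succ_k$-greatest member of $F_k$, or $s^k$ if $F_k$ is empty.

**5.2 [Theorem].** *Under the assumptions of this section, $\{x^0,\dots,x^m\}$ is the only completely labeled primitive set. It can be computed in time polynomial in the binary length of $A$, $b$ and $M$.*

We check first that the set has the stated properties. For $k\ge1$ we must have $x^k_k<b_k$, since otherwise $x^k$ would belong to $F_{k-1}$ and exceed $x^{k-1}$ in the order $\succ_{k-1}$. Thus $x^k$ has label $k$ for every $k$. Moreover $x^k\succ_j x^j$ whenever $k\ne j$. This holds by construction if $k>j$, and because $x^k_j\ge b_j>x^j_j$ if $k<j$. A vector of $X$ with $x\succ_jx^j$ for all $j$ would lie in $F_m$ and exceed $x^m$, which is impossible. The set is therefore primitive.

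Next, consider any completely labeled primitive set, and let $y^k$ be its $\succ_k$-least member. Every member is least in some order: a member of $X$ by primitivity, and a slack vector by definition. Hence $y^0,\dots,y^m$ are distinct. For $k\ge1$ some member has label $k$, so $y^k_k<b_k$ and the label of $y^k$ is at least $k$. As the labels are distinct, every $y^k$ has label exactly $k$.

Assume inductively that $y^j=x^j$ for $j<k$. Then $y^k$ is either $s^k$ or a member of $F_k$. A vector $x\in F_k$ with $x\succ_ky^k$ would satisfy $x\succ_jy^j$ for all $j$, contrary to primitivity. Hence $y^k=x^k$, and uniqueness follows.

It remains to compute $x^k$ from its predecessors. Only the breaking of ties keeps this from being an instance of 1.1. The conditions $x\succ_jx^j$ with $x^j$ slack are vacuous. Strengthen each of the others to $x_j\ge x^j_j+1$, and use Theorem 4.2 to find the maximum $\mu$ of $x_k$ on the resulting subset of $F_k$, if that subset is not empty. If $x^k$ belongs to the subset, it comes from the line $a_kh=\mu$. If not, it is slack or comes from one of the lines $a_jh=x^j_j$ with $j<k$. (A zero row defines the same order as the first non-zero row of $A$, which we use in its place for these purposes.)

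On each of these at most $m+1$ lines one lattice point is already known, and a greatest common divisor gives the rest in terms of an integer parameter $t$. Each order is strictly monotone in $t$. A lexicographic comparison with a fixed vector is decided by the first coordinate of the difference which is not identically zero in $t$, with a direct check at its root. The members of $F_k$ on the line therefore form an interval, found by divisions as in Section IV. The $\succ_k$-greatest of all the endpoints is $x^k$, and if every interval is empty then $x^k=s^k$.

All the non-slack $x^k$ lie in $X$, so the data of these $m+1$ calculations have uniformly polynomial length. The proof of Theorem 5.2 is complete.
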